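\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\PN}{\mathbb P_{n+N}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\done}{\hfill$\square$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\Large\bf Efficient Semi-supervised Risk Prediction with Doubly Censored EHR Data by Comparing Overlapping Observation Windows}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In electronic health record (EHR) studies each patient is seen only within a window of time, true onset times are available for a small labeled subset, and surrogate onset times are available for everyone. For the linear transformation model, Zhou, Wang and Wang (2026) improved the supervised estimator by augmenting it with working models for the surrogates. We determine the smallest asymptotic variance in their model and construct an estimator that attains it. The estimator compares patients on the overlaps of their windows and needs no working model. It is locally asymptotically minimax whatever the distribution of the surrogates. No patient need be followed over the whole age range, and the labeled fraction may vanish at any rate. The main step shows that the overlap comparisons and the residuals of the transformation model exhaust the first-order restrictions on the data. The new variance never exceeds that of the best augmentation. In an explicit family of examples it tends to zero, while the variance of every augmented estimator, and of every regular two-phase estimator that treats the censored surrogates as unrestricted auxiliary variables, tends to infinity.
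\end{abstract}

\section{Introduction}

Electronic health records (EHRs) allow risk factors to be studied in very large cohorts, but they record the outcome imperfectly in two ways. A patient is seen only between a first and a last visit, so the onset of disease may be left or right censored. Even within this window, onset can be established reliably only by chart review. Most patients contribute only surrogates, such as the age at the first diagnostic code, which are censored by the same window.

Nonparametric estimation under double censoring was studied by \citet{turnbull} and \citet{gu}, and transformation models by \citet{cai} and \citet{li}. \citet{zhou} brought surrogates into this setting. In the manner of \citet{chen}, they fit a working model for the surrogates to the labeled set and to the whole cohort, and correct the supervised estimator by the difference of the two fits. Their main theorem shows that this lowers the asymptotic covariance from $\Sigma$ to $\Sigma-\Omega\Sigma_\gamma^{-1}\Omega\T$. The gain depends on the working models, and the best possible covariance is left undetermined.

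Two lines of work bear on that question. The first concerns missing labels. The best augmentation of a given estimator is well understood \citep{rrz,xws}, and information bounds for the Cox model in two-phase studies solve integral equations \citep{nan}. For right-censored outcomes, \citet{zhuang} optimize within a class of augmented Cox scores, \citet{hait} attains the bound of a model without the Cox restriction, and \citet{xutan} quantify how far an augmented Mann--Whitney estimator is from efficiency. The second line uses auxiliary histories to recover information lost to right censoring \citep{rr,mukhin,ashby}. Efficiency theory for non-monotone patterns generally assumes that complete observation has positive probability \citep{vdl,vdlr,berrett}. EHR windows form a continuum of non-nested patterns, and typically none of them spans the age range. To our knowledge, no efficient estimator is available for this problem, even when all patients are labeled.

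We give such an estimator. Its starting point is that, among patients whose windows contain a given interval, the history on that interval must be uncorrelated with the window. We combine these restrictions with model residuals and with contrasts between the labeled set and the cohort. The combination is a generalized method of moments step \citep{hansen}. The principle that enough moments give efficiency is due to \citet{chamberlain} and \citet{newey}; the work here lies in proving that our moments are enough. For this we glue local perturbations along a chain of intervals, as \citet{vorobev} did for finitely many marginals, and prove an $L_2$ bound that does not depend on the length of the chain. We then restore prescribed marginals by a device related to that of \citet{brw}.

Section 2 defines the estimator. Section 3 states its limit distribution, the matching lower bounds and the comparison with augmentation. Section 4 shows that the gain is unbounded, and Section 5 discusses limitations. The Appendix contains the proofs for Section 3.

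\section{Model and Estimation}

\subsection{Notation}

Let $T$ be the event time, $T^*=(T_1^*,\dots,T_q^*)$ the surrogate times and $Z\in\mathbb R^p$ the covariates. The window is $C=(L,U)$, with $0\le L<U<\infty$; we also read $C$ as an open interval. Put $X=\max\{L,\min(T,U)\}$, and let $\delta=1,2,3$ indicate exact observation, right censoring and left censoring. Define $(X^*,\delta^*)$ in the same way from $T^*$. So that $\delta^*$ is unambiguous, almost surely no surrogate equals $L$ or $U$. Write
\[
O=(X^*,\delta^*,Z,C),\qquad Y^0=(X,\delta,Z,C),\qquad Y=(X,\delta,O).
\]
Among $n+N$ independent and identically distributed patients, we observe $Y$ for the first $n$ and $O$ for the rest. We assume $\rho_n=n/(n+N)\to\rho\in[0,1]$. The regime of \citet{zhou} is $\rho=0$.

As in their paper, the model states that $C$ is independent of $(T,T^*,Z)$ and that
\begin{equation}\label{model}
h(T)=-\beta\T Z+\varepsilon .
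\end{equation}
Here $\varepsilon$ is independent of $Z$ with known distribution function $F$, and the unknown $h$ is continuous and strictly increasing on an open interval containing $T$ and all windows. The law of $T^*$ given $(T,Z)$ is unrestricted. The true law is $P$ and the true coefficient is $\beta_0$.

Let $\tau_0$ be the essential infimum of $L$ and $\tau_1$ the essential supremum of $U$. Averages over the labeled set and the cohort are $\Pn$ and $\PN$. We write $x^{\otimes2}=xx\T$, and $\|\cdot\|$ for the $L_2(P)$ norm. A \emph{box function} of a vector $x$ is an indicator $I(x_1<r_1,\dots,x_d<r_d)$ with $r_i\in\mathbb Q\cup\{\infty\}$. There are countably many box functions, they determine finite signed measures, and their span is dense in $L_2$ of any law.

\subsection{Estimating functions based on labeled data}

We use two families of functions $\psi(Y)$ with mean zero. Each function has a slope $d\in\mathbb R^p$ and a size $\pi\ge0$. If $\pi=0$ we set $\psi=0$ and $d=0$.

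\emph{Residual functions.} These are of the type used by \citet{cai}. Let $f=F'$ and put
\[
R_t=I(t\in C),\quad F_t=F\{h(t)+\beta_0\T Z\},\quad f_t=f\{h(t)+\beta_0\T Z\},\quad \Delta_t=I(T\le t)-F_t .
\]
For rational $t$ and a box function $w$ of $(Z,C)$, let $\pi=E(R_tf_t)$, $\bar w=E(R_tf_tw)/\pi$ and
\begin{equation}\label{res}
\psi=R_t(w-\bar w)\Delta_t,\qquad d=E\{R_t(w-\bar w)f_tZ\}.
\end{equation}

\emph{Overlap functions.} For an open interval $J=(l,u)$, let $W_J$ consist of $Z$ and the $q+1$ times $T,T_1^*,\dots,T_q^*$, each transformed by $t\mapsto\max\{l,\min(t,u)\}$. This record is observed whenever $R_J=I(J\subset C)$ equals one. For $J$ with rational endpoints, a box function $v$ of $W_J$ and a box function $k$ of $C$, let $\pi=ER_J$, $\bar v=E(R_Jv)/\pi$, $\bar k=E(R_Jk)/\pi$ and
\begin{equation}\label{ovl}
\psi=R_J(v-\bar v)(k-\bar k),\qquad d=0 .
\end{equation}

List both families in one fixed sequence $(\psi_j,d_j,\pi_j)$, $j\ge1$. Let $\tilde\beta$ be an initial estimator, for instance the supervised one. Let $\tilde h(t)$ be the solution $x$ of
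\[
\Pn R_t\{F(x+\tilde\beta\T Z)-I(T\le t)\}=0 .
\]
Define $(\hat\psi_j,\hat d_j,\hat\pi_j)$ by replacing $E$, $\beta_0$, $h(t)$ with $\Pn$, $\tilde\beta$, $\tilde h(t)$. For a residual function, set all three to zero if the equation has no unique solution.

\subsection{Combined semi-supervised estimator}

List the box functions of $O$ as $e_1,e_2,\dots$. Choose an integer $K=K_n$ and put $e=(e_1,\dots,e_K)\T$. The weight $\omega(x)=\min\{1,(Kx-1)_+\}$ removes functions that rest on too few patients. Let $\hat\Psi$ have entries $\omega(\hat\pi_j)\hat\psi_j$, $j\le K$. Let $\hat D$ be the $2K\times p$ matrix with rows $\omega(\hat\pi_j)\hat d_j\T$, $j\le K$, followed by $K$ zero rows. Define
\[
\hat S=\begin{pmatrix}\Pn\hat\Psi\\ (\Pn-\PN)e\end{pmatrix},\qquad
\hat\Gamma=\rho_n\Pn\begin{pmatrix}\hat\Psi\\0\end{pmatrix}^{\otimes2}
+(1-\rho_n)\Pn\begin{pmatrix}\hat\Psi\\ e-\Pn e\end{pmatrix}^{\otimes2}+K^{-1}I_{2K}.
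\]
The proposed estimator and its covariance estimate are
\begin{equation}\label{est}
\hat\beta=\tilde\beta+\hat V\hat D\T\hat\Gamma^{-1}\hat S,\qquad \hat V=(\hat D\T\hat\Gamma^{-1}\hat D)^{-1},
\end{equation}
with $\hat V=0$ if the inverse does not exist. Given $\tilde\beta$, the computation requires only scalar monotone equations and linear algebra.

\section{Asymptotic properties}

We first state the conditions needed for the limit distribution.
\begin{itemize}
\item[(C1)] The density $f$ is positive and has a bounded continuous derivative. The matrix $\cov(Z)$ is finite and nonsingular.
\item[(C2)] $\tilde\beta-\beta_0=O_p(n^{-1/2})$, $K\to\infty$ and $\log K=o(\log n)$.
\end{itemize}
The condition on $f$ holds for proportional hazards and proportional odds. Define two self-adjoint operators on square-integrable functions of $Y$:
\[
\Pi y=E(y\mid O),\qquad \Lambda y=y-\Pi y+\sqrt\rho\,\Pi y .
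\]
Let $\Phi$ be the set of finite sums $\sum a_j\psi_j$ with $a_j\in\mathbb R^p$ and $\sum a_jd_j\T=I_p$. Appendix A shows that $\Phi$ is not empty. Let $\mathcal L$ be the space of finite sums $\sum c_j\psi_j$ with $c_j\in\mathbb R$ and $\sum c_jd_j=0$. Take $\phi\in\Phi$, and let $\zeta$ be the residual of $\Lambda\phi$ after coordinatewise projection on the closure of $\Lambda\mathcal L$. It does not depend on $\phi$. Put $V_\rho=E\zeta^{\otimes2}$. By construction $\zeta$ lies in the closure of $\Lambda\Phi$, and
\begin{equation}\label{proj}
E\{(\Lambda\phi)\zeta\T\}=V_\rho\preceq E(\Lambda\phi)^{\otimes2}\qquad\text{for all }\phi\in\Phi .
\end{equation}
When $\rho=0$ we have $\Pi\zeta=0$, and $V_0$ may be singular.

\begin{theorem}\label{T1}
Under (C1) and (C2),
\begin{equation}\label{lin}
\sqrt n(\hat\beta-\beta_0)=\sqrt n\,\Pn(\zeta-\Pi\zeta)+\sqrt{n+N}\,\PN\Pi\zeta+o_p(1)\Rightarrow N(0,V_\rho),
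\end{equation}
and $\hat V\to V_\rho$ in probability.
\end{theorem}

The lower bounds use the following conditions.
\begin{itemize}
\item[(C3)] $Z$ is bounded, $h$ is bounded on $(\tau_0,\tau_1)$, and $P(t\in C)>0$ for each $t\in(\tau_0,\tau_1)$.
\item[(C4)] There is $\kappa>0$ such that each of the $q+1$ times in $W=W_{(\tau_0,\tau_1)}$ takes each of the values $\tau_0,\tau_1$ with conditional probability at least $\kappa$, given the rest of $W$.
\end{itemize}
The last part of (C3) is the usual identifiability condition for double censoring \citep{gu}. It allows all windows to be short. Condition (C4) is used only in the next theorem. Under (C3) it holds, by compactness, for a surrogate tied to $T$ by a nondegenerate Gaussian copula as in \citet{zhou}.

A \emph{smooth submodel} is a path $P_\epsilon$ in the model, with $P_0=P$, such that at $\epsilon=0$ the law of $Y$ is differentiable in quadratic mean with score $s$, $\beta_\epsilon$ has a derivative $b$, and each $h_\epsilon(t)$ is differentiable. If $\rho=0$, we also require the law of $O$ to stay fixed. An estimator $\check\beta$ is \emph{regular} if $\sqrt n(\check\beta-\beta_{1/\sqrt n})$ has the same limit law under $P_{1/\sqrt n}$ for all smooth submodels. A pair $(b,s)$, with $b\in\mathbb R^p$ and $s(Y)$ centered and square integrable, is \emph{admissible} if
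\begin{equation}\label{adm}
E(\psi_js)=d_j\T b\quad\text{for all }j,\qquad\text{and }\Pi s=0\text{ when }\rho=0 .
\end{equation}

\begin{theorem}\label{T2}
Suppose that (C1)--(C4) hold.

(a) The admissible pairs form the closure in $\mathbb R^p\times L_2(P)$ of the pairs $(b,s)$ of smooth submodels.

(b) The limit law of every regular estimator is the convolution of $N(0,V_\rho)$ with a probability law, and $\hat\beta$ is regular.
\end{theorem}

In the minimax sense, optimality needs no condition on the surrogates. Let $\mathcal N_r$ be the set of laws $Q$ in the model for which the law of $(Z,C)$ is absolutely continuous with respect to that under $P$, and for which $|\beta_Q-\beta_0|$, $\sup_{(\tau_0,\tau_1)}|h_Q-h|$ and the total variation distance between the two laws of $Y$ are all at most $r$. For $x\in\mathbb R^p$ put
\[
\mathcal R_x(\check\beta)=\lim_{M\to\infty}\lim_{r\downarrow0}\limsup_{n\to\infty}\sup_{Q\in\mathcal N_r}
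E_Q\min\bigl[M,\ n\{x\T(\check\beta-\beta_Q)\}^2\bigr].
\]

\begin{theorem}\label{T3}
Under (C1)--(C3), every estimator satisfies $\mathcal R_x(\check\beta)\ge x\T V_\rho x$ for all $x$. If $\tilde\beta$ is $\sqrt n$-consistent uniformly on some $\mathcal N_r$, then $\mathcal R_x(\hat\beta)=x\T V_\rho x$ for all $x$.
\end{theorem}

An initial estimator with this uniformity is given after the proof. We next compare $\hat\beta$ with augmentation. Let $\xi(Y^0)$ be the influence function of a regular estimator in the supervised model, in which $T$ follows (\ref{model}) given $(Z,C)$ and the law of $(Z,C)$ is unspecified. The efficient influence function of that model is the main case. Let $\eta(O)$ be the influence function of any collection of working-model estimators. The matrices in the theorem of \citet{zhou} are $\Sigma=\cov(\xi)$, $\Omega=(1-\rho)\cov(\xi,\eta)$ and $\Sigma_\gamma=(1-\rho)\cov(\eta)$, the last assumed invertible.

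\begin{corollary}\label{K1}
Under (C1) and (C3),
\[
V_\rho\ \preceq\ V_{\rm aug}:=\Sigma-(1-\rho)\cov(\Pi\xi)\ \preceq\ \Sigma-\Omega\Sigma_\gamma^{-1}\Omega\T ,
\]
and $V_{\rm aug}-V_\rho=E(\Lambda\xi-\zeta)^{\otimes2}$.
\end{corollary}

A reduced version of the estimator covers covariate-dependent censoring, which \citet{zhou} list as a desirable extension.

\begin{corollary}\label{K2}
In place of the independence of $C$ and $(T,T^*,Z)$, assume only that $C$ and $T$ are independent given $Z$, and that $\cov(Z\mid t\in C)$ is nonsingular for some rational $t$ with $P(t\in C)>0$. Delete the overlap functions from the list, and let $V^\circ_\rho$ be the resulting value of $V_\rho$. Then Theorem \ref{T1} and Corollary \ref{K1} hold with $V_\rho^\circ$.
\end{corollary}

Theorem \ref{T1} is proved in Appendix A and the other results in Appendix B.

\section{An Analytic Example}

Fix a rational $\alpha\in(0,1/4]$ and take $p=q=1$. Let $F$ be logistic, $h=F^{-1}$ and $\beta_0=0$, so that $T$ is uniform on $(0,1)$. Let $B=I(T\le1/2)$ if $T\ge\alpha$, and let $B$ be an independent fair coin if $T<\alpha$. The surrogate is $T^*=\alpha/2$ if $B=1$ and $T^*=7/8$ otherwise. Let $Z=\pm1$ with equal probability, independently of $(T,T^*)$. The window is $(\alpha/4,3/4)$ with probability $\alpha^2$ and $J=(\alpha/4,\alpha)$ otherwise. Thus few patients are followed for long, but an early marker predicts later onset among those who are still free of disease. Conditions (C1) and (C3) hold. We show that, for every $\rho$,
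\begin{equation}\label{gain}
V_\rho\le4\rho+8\alpha,\qquad V_{\rm aug}\ge V_\rho^\circ\ge\frac1{3\alpha}.
\end{equation}

For the first bound, take $t=1/2$ and $w=I(Z<0)$ in (\ref{res}). This gives $\psi=-R_tZ\Delta_t/2$ and $d=-\alpha^2/8$, so $4R_tZ\Delta_t/\alpha^2\in\Phi$. Since $I(T\le1/2)=\max\{I(T^*<\alpha),I(T<\alpha)\}$, the variable $Z\Delta_t$ is a linear combination of box functions of $W_J$. Hence $(R_t-\alpha^2)Z\Delta_t$ is a combination of overlap functions, and $\phi=4Z\Delta_t\in\Phi$. By (\ref{proj}),
\[
V_\rho\le\rho E\phi^2+(1-\rho)E\{\phi-4Z(B-1/2)\}^2=4\rho+8(1-\rho)\alpha .
\]

For the second bound, let $\ell=E(1-2T\mid Y^0)$, so that $Z\ell$ is the supervised score for $\beta$. Put
\[
\Xi=I(T<\alpha)(2B-1)/\alpha,\qquad a_C=E\{\ell(2B-1)\mid C\},\qquad s=Z(\ell-a_C\Xi).
\]
We have $E(\Xi\mid Y^0)=0$ and $E\{\Xi(2B-1)\mid Z,C\}=1$, and $O$ is equivalent to $(Z,C,B)$. Therefore $E(s\mid Y^0)=Z\ell$ and $\Pi s=0$. Always $|\ell|\le1$ and $|a_C|\le1$. On the short window, $\ell=-\alpha$ when $T>\alpha$, and $a_C=\alpha^2$. Thus
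\[
Es^2=E\ell^2+Ea_C^2/\alpha\le\alpha^2(1+1/\alpha)+(\alpha+\alpha^2+\alpha^3)\le3\alpha .
\]
If $\phi\in\Phi$ uses only residual functions, then $1=E(\phi Z\ell)=E(\phi s)=E\{(\Lambda\phi)s\}$. The Cauchy--Schwarz inequality and Corollary \ref{K2} now give (\ref{gain}).

The same bound applies to any two-phase method that treats $(X^*,\delta^*)$ as an unrestricted auxiliary variable. Let $\ell_\epsilon$ be the likelihood ratio of $Y^0$ at $\beta=\epsilon$. For small $\epsilon$,
\[
\ell_\epsilon-\Xi\,E\{(\ell_\epsilon-1)(2B-1)\mid Z,C\}
\]
is a density for $Y$, with conditional mean $\ell_\epsilon$ given $Y^0$ and conditional mean one given $O$. It defines a path in the larger model of Corollary \ref{K2} that has score $s$ and fixes the law of $O$. By the convolution theorem, every estimator regular in that model has asymptotic variance at least $1/(3\alpha)$. At $\rho=0$ this is at least $1/(24\alpha^2)$ times the variance of $\hat\beta$.

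\section{Discussion}

The matrix $V_\rho$ is the exact efficiency bound in the model of \citet{zhou}, and (\ref{est}) attains it. The improvement has three sources. The contrasts $(\Pn-\PN)e$ replace the working models. The residuals are reweighted, because the best weights change once surrogates are available. Finally, the overlap functions use the surrogates to recover information that censoring removes from the labeled patients. The last source depends on independent censoring; when that assumption is in doubt, Corollary \ref{K2} retains the first two.

The results are first-order asymptotics, and we have not run simulations or a data analysis. The choice of $K$ and the order of the lists do not affect the limit but will matter in finite samples. The example is built to separate the bounds and does not indicate a typical gain. Labels are assumed missing completely at random. We do not know whether the convolution theorem, like the minimax theorem, holds without (C4).

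\newpage
\section*{Appendix}
\subsection*{Appendix A}

\noindent{\bf The set $\Phi$ is not empty.} Fix a rational $t$ with $P(t\in C)>0$. Suppose that $x\T d=0$ in (\ref{res}) for every $w$. With $c=E(R_tf_tx\T Z)/E(R_tf_t)$, this says $E\{R_tf_tw(x\T Z-c)\}=0$ for every $w$. So $x\T Z$ is constant on $\{t\in C\}$, and $x=0$. Hence finitely many $d_j$ span $\mathbb R^p$.

\medskip
\noindent{\bf Expansion of $\hat S$.} Define $\Psi$, $D$ and $S$ as in Section 2.3 from $(\psi_j,d_j,\pi_j)$. Define $\Gamma$ as $\hat\Gamma$, with $\Psi$ for $\hat\Psi$ and $E$ for $\Pn$. Then $ES=0$ and $\Gamma=n\cov(S)+K^{-1}I_{2K}$. Write $\Ot(a_n)$ for a term that is $O_p(K^ca_n)$ for some constant $c$, uniformly over the indices $j\le K$. By (C2), $K^c=n^{o(1)}$.

\begin{lemma}\label{LA}
$\hat S=S-D(\tilde\beta-\beta_0)+\Ot(n^{-1})$, and $\hat D-D$ and $\hat\Gamma-\Gamma$ are $\Ot(n^{-1/2})$.
\end{lemma}

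\noindent{\bf Proof.} By Chebyshev's inequality, $\Pn-E$ is $\Ot(n^{-1/2})$ simultaneously on any $O(K^2)$ nonrandom functions with bounded second moments.

Consider a residual function, and let $H(x)=\Pn R_t\{F(x+\tilde\beta\T Z)-I(T\le t)\}$. Then $H\{h(t)\}=\Ot(n^{-1/2})$ and $H'\{h(t)\}=\pi+\Ot(n^{-1/2})$. The function $H$ is nondecreasing and $|H''|\le c_1=\sup|f'|$. Hence $H'(x_0)\ge1/(2K)$ implies
\[
|H(x)-H(x_0)|\ge(4K)^{-1}\min\{|x-x_0|,(4c_1K)^{-1}\}\qquad\text{for all }x .
\]
Apply this with $x_0=h(t)$ if $\pi\ge1/K$, and with $x_0=\tilde h(t)$ if $\hat\pi\ge1/K$. With probability tending to one, for all such indices $\tilde h(t)$ exists and $|\tilde h(t)-h(t)|\le4K|H\{h(t)\}|$. For all other indices both weights vanish, and there is nothing to prove.

For the retained indices it follows that $\hat\pi-\pi=\Ot(n^{-1/2})$, so both sizes are at least $1/(2K)$ with probability tending to one. The estimation errors of $\bar w$, $d$ and $\omega(\pi)$ are then $\Ot(n^{-1/2})$, and $|\hat\psi-\psi|\le\Ot(n^{-1/2})(1+|Z|)$. Because $H\{\tilde h(t)\}=0$, replacing the estimate of $\bar w$ by $\bar w$ does not change $\Pn\hat\psi$. Taylor's formula gives
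\[
\Pn\hat\psi=\Pn\psi-\Pn\bigl[R_t(w-\bar w)f_t\{\tilde h(t)-h(t)+(\tilde\beta-\beta_0)\T Z\}\bigr]+\Ot(n^{-1}).
\]
Since $E\{R_t(w-\bar w)f_t\}=0$, this equals $\Pn\psi-d\T(\tilde\beta-\beta_0)+\Ot(n^{-1})$.

For an overlap function with $\max(\pi,\hat\pi)\ge1/K$, the estimates $\hat\pi,\hat v,\hat k$ of $\pi,\bar v,\bar k$ have errors $\Ot(n^{-1/2})$, and $\Pn\hat\psi=\Pn\psi-\hat\pi(\hat v-\bar v)(\hat k-\bar k)$. All $\psi_j$, $\hat\psi_j$ and $e_j$ are bounded by one, so the three claims follow. \done

\medskip
\noindent{\bf Proof of Theorem \ref{T1}.} Put $V_n=(D\T\Gamma^{-1}D)^{-1}$ and $A_n=V_nD\T\Gamma^{-1}$. A fixed index with $\pi_j>0$ has weight one for large $K$, so the smallest eigenvalue of $D\T D$ is bounded away from zero. The entries of $D$ are bounded, and the eigenvalues of $\Gamma$ lie in $[1/K,3K]$. Thus the matrices involved and the two inverses have norms bounded by powers of $K$. Lemma \ref{LA} and $A_nD=I_p$ give
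\begin{equation}\label{oracle}
\hat\beta-\beta_0=A_nS+\Ot(n^{-1}),\qquad\hat V=V_n+\Ot(n^{-1/2}).
\end{equation}

If $AD=I_p$, then $AS=\Pn\phi-(\Pn-\PN)\chi$, where $\phi\in\Phi$ and $\chi$ is a centered combination of the $e_j$. Let $\Lambda_n$ be $\Lambda$ with $\rho_n$ for $\rho$. The Gauss--Markov theorem and a direct calculation give
\begin{equation}\label{gm}
V_n\preceq A\Gamma A\T=E(\Lambda_n\phi)^{\otimes2}+(1-\rho_n)E(\chi-\Pi\phi)^{\otimes2}+K^{-1}AA\T ,
\end{equation}
with equality for $A=A_n$. Every fixed pair $(\phi,\chi)$ is available for large $K$, with fixed coefficients. Choosing $\Lambda\phi$ close to $\zeta$ and then $\chi$ close to $\Pi\phi$ shows that $\limsup\tr V_n\le\tr V_\rho$.

Let $(\phi_n,\chi_n)$ correspond to $A_n$, and put $\zeta_n=\Lambda_n\phi_n$. If $\rho>0$, then $\|\phi_n\|$ is bounded, so $\|\zeta_n-\Lambda\phi_n\|\to0$. If $\rho=0$, then $\zeta_n-\Lambda\phi_n$ is a function of $O$ and is orthogonal to $\zeta$. In both cases (\ref{proj}) gives $E(\zeta_n\zeta\T)\to V_\rho$. Hence
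\[
\tr V_n=\tr V_\rho+\|\zeta_n-\zeta\|^2+(1-\rho_n)\|\chi_n-\Pi\phi_n\|^2+K^{-1}\tr(A_nA_n\T)+o(1).
\]
The three nonnegative terms after $\tr V_\rho$ must tend to zero, and so $V_n\to V_\rho$. Finally,
\[
\sqrt nA_nS=\sqrt n\,\Pn(\zeta_n-\Pi\zeta_n)+\sqrt{n+N}\,\PN\Pi\zeta_n-\sqrt n(\Pn-\PN)(\chi_n-\Pi\phi_n).
\]
The last term has mean square $(1-\rho_n)\|\chi_n-\Pi\phi_n\|^2\to0$, and $\zeta_n$ may be replaced by $\zeta$ in the first two. Those two terms are uncorrelated. The Lindeberg central limit theorem completes the proof. \done

\subsection*{Appendix B}

Throughout, (C1) and (C3) hold. We change the time scale so that $h(t)=t$. ``Rational'' now refers to the images of the rationals, of which we use only that they are countable and dense. The interval $[\tau_0,\tau_1]$ is bounded, and on it $f_t$, $F_t$ and $1-F_t$ are bounded away from zero. The sign $\lesssim$ hides constants that depend only on $P$.

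Let $W^0$ consist of $Z$ and the true time in $W$, and $W^*$ of $Z$ and the surrogate times in $W$. Then $Y$, $Y^0$ and $O$ are almost surely functions of $(W,C)$, $(W^0,C)$ and $(W^*,C)$. To specify a law in the model it suffices to give the laws of $W$ and $C$. Indeed, surrogate masses at $\tau_0,\tau_1$ can be placed outside $[\tau_0,\tau_1]$, and those of $T$ spread according to (\ref{model}).

For $g$ absolutely continuous on $C$, put
\[
\mathcal Dg=I(\delta=1)\frac{\partial_t\{f_tg(t)\}}{f_t}\Big|_{t=T}-I(\delta=2)\frac{f_Ug(U-)}{1-F_U}+I(\delta=3)\frac{f_Lg(L+)}{F_L}.
\]
This is the unique function $y$ of $Y^0$ with
\begin{equation}\label{char}
E(y\mid Z,C)=0,\qquad E\{yI(T\le t)\mid Z,C\}=f_tg(t)\quad(t\in C).
\end{equation}
For $b\in\mathbb R^p$ and bounded Lipschitz $g$, let $\ell_\epsilon$ be the likelihood ratio of $W^0$ under the parameters $\beta_0+\epsilon b$ and $t+\epsilon g(t)$. Then $\ell_\epsilon=1+\epsilon\dot\ell_{b,g}+o(\epsilon)$ uniformly, with $\dot\ell_{b,g}$ bounded. By (\ref{char}), $E(\dot\ell_{b,g}\mid Y^0)=\mathcal D(g+b\T Z)$.

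The first lemma identifies what the residual functions impose.

\begin{lemma}\label{LB}
Suppose $s\in L_2(P)$ and $E(\psi_js)=d_j\T b$ for all residual functions. Then there are bounded Lipschitz $g_m$ with $E(\dot\ell_{b,g_m}\mid Y^0)\to s^0:=E(s\mid Y^0)-E(s\mid Z,C)$ in $L_2(P)$.
\end{lemma}

\noindent{\bf Proof.} Put $y_t=E\{s^0I(T\le t)\mid Z,C\}-f_tb\T Z$, and $g(t)=E(R_ty_t)/E(R_tf_t)$ for rational $t\in(\tau_0,\tau_1)$. The hypothesis reads $E[R_tw\{y_t-f_tg(t)\}]=0$ for all $w$. So almost surely $g(t)=y_t/f_t$ at all rational $t\in C$. The right side is absolutely continuous on $C$, and every point of $(\tau_0,\tau_1)$ lies in $C$ with positive probability. Hence $g$ extends to a locally absolutely continuous function on $(\tau_0,\tau_1)$, and $s^0=\mathcal D(g+b\T Z)$.

Let $|g|_C^2=\sup_Cg^2+\int_C(g')^2$. The formula for $\mathcal D$, together with (\ref{char}) to bound the supremum, gives
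\[
|g|_C^2\lesssim E\{(\mathcal Dg)^2\mid Z,C\}\lesssim|g|_C^2
\]
for any $g$. So our $g$ has $E|g|_C^2<\infty$, and it suffices to approximate it in this norm. First truncate $g$ at $\pm M$. The error is at most $|g|_C$ and vanishes for large $M$, so by dominated convergence we may assume $|g|\le M$. Next hold $g$ constant outside $[\sigma_0,\sigma_1]\subset(\tau_0,\tau_1)$. The squared error is at most $4M^2+|g|_C^2$, and it tends to zero as the interval increases, because $g$ is uniformly continuous on $C$. Now $g'\in L_2(\tau_0,\tau_1)$, since finitely many windows $c$ with $|g|_c<\infty$ cover $[\sigma_0,\sigma_1]$. Finally approximate $g'$ in $L_2$ by bounded functions. \done

\medskip
The second lemma does the same for the overlap functions, and is the main step.

\begin{lemma}\label{LC}
Assume (C4). Let $s(Y)\in L_2(P)$ be orthogonal to all overlap functions, with $E(s\mid C)=0$. Then there are bounded $a_m(W)$ with $E(a_m\mid Y)\to s$ in $L_2(P)$.
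\end{lemma}

\noindent{\bf Proof.} In this proof $P$ denotes the law of $W$ and $G$ the law of $C$. For a signed measure $\mu=aP$ write $\|\mu\|=\|a\|$, and let $\theta\mu$ be its image under a map $\theta$.

\emph{Step 1: censoring maps are bounded.} Let $\Theta$ be the set of $3^{q+1}$ maps that keep $Z$ and, for each time coordinate, either keep it, set it to $\tau_0$, or set it to $\tau_1$. Condition (C4) says exactly that $\theta P\le\kappa^{-1}P$ when $\theta$ changes one coordinate. By composition, $\theta P\le\kappa^{-q-1}P$ for all $\theta\in\Theta$. Since $|\int y\,d(\theta\mu)|\le\|\mu\|\,\|y\circ\theta\|$, we obtain
\begin{equation}\label{bdd}
\|\theta\mu\|\lesssim\|\mu\| .
\end{equation}
The same bound holds for every measurable $\theta$ such that $\theta x\in\{\theta'x:\theta'\in\Theta\}$ for all $x$, because then $|\theta\mu|\le\sum_{\theta'\in\Theta}\theta'|\mu|$.

For $I=(l,u)\subset(\tau_0,\tau_1)$, let $\theta_I$ send the times $\le l$ to $\tau_0$ and the times $\ge u$ to $\tau_1$. It satisfies (\ref{bdd}), and $\theta_I\theta_J=\theta_{I\cap J}$ if $I$ and $J$ meet. Given $C=c$, observing $Y$ is equivalent to observing $\theta_cW$. So $s$ is a family of functions $s_c$ of $\theta_cW$, with $\int\|s_c\|^2dG<\infty$. Put $\mu_c=\theta_c(s_cP)$. Then $\|\mu_c\|\lesssim\|s_c\|$.

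Suppose $y=y\circ\theta_c$, and let $y_0$ equal $y$ on the range of $\theta_c$ and zero elsewhere. Then $\|y\|^2=\int y_0\,d\{\theta_c(yP)\}\le\|y\|\,\|\theta_c(yP)\|$. Taking $y=E(a\mid\theta_cW)-s_c$ gives
\[
\|E(a\mid\theta_cW)-s_c\|\le\|\theta_c(aP)-\mu_c\| .
\]
Bounded functions are dense in $L_2(P)$. By dominated convergence it therefore suffices to find $\nu_m$, with $\|\nu_m\|<\infty$, such that for almost every $c$
\begin{equation}\label{goal}
\|\theta_c\nu_m\|\lesssim1+\|\mu_c\|,\qquad\|\theta_c\nu_m-\mu_c\|\to0 .
\end{equation}

\emph{Step 2: the measures agree on overlaps.} Call a rational open interval $J$ \emph{covered} if $G\{c:J\subset c\}>0$. For such $J$, orthogonality to (\ref{ovl}) says
\[
\int_{c\supset J}\{k(c)-\bar k\}\,E\{v(W_J)s_c\}\,dG(c)=0\qquad\text{for all }k,v .
\]
So $E\{v(W_J)s_c\}$ is almost everywhere constant on $\{c\supset J\}$, and $\theta_J\mu_c$ equals one measure $\mu_J$ for almost all $c\supset J$. Discard a null set of windows. For the remaining ones, $\|\mu_c\|<\infty$, and every rational $J\subset c$ is covered and has $\theta_J\mu_c=\mu_J$. It follows that $\|\mu_J\|<\infty$ and that $\theta_{J'}\mu_J=\mu_{J'}$ for rational $J'\subset J$. Moreover,
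\begin{equation}\label{swap}
\theta_c\mu_J=\theta_J\mu_c\qquad\text{if $J$ is covered and meets $c$.}
\end{equation}
Indeed, the two sides are $\theta_{J\cap c}\mu_J$ and $\theta_{J\cap c}\mu_c$. For rational $J'\uparrow J\cap c$ we have $\theta_{J'}\mu_J=\theta_{J'}\mu_c$, and for each $x$, eventually $\theta_{J'}x=\theta_{J\cap c}x$.

\emph{Step 3: choice of a chain.} For rational $t\in(\tau_0,\tau_1)$, let $\vartheta_t$ send the times $<t$ to $\tau_0$ and all other times to $\tau_1$. Let $J$ be covered with right endpoint $t$, and let $c\ni t$; both exist by (C3). Passing to a rational interval in $J\cap c$ with right endpoint $t$ shows that $\vartheta_t\mu_J=\vartheta_t\mu_c$. So $\Upsilon(t)=\|\vartheta_t\mu_J\|$ does not depend on $J$, and $\Upsilon(t)\lesssim\|\mu_c\|$ whenever $t\in c$. There are rational $\sigma_1$ arbitrarily close to $\tau_1$ with $\Upsilon(\sigma_1)\le1+\inf_{t>\sigma_1}\Upsilon(t)$. For these,
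\begin{equation}\label{end}
\Upsilon(\sigma_1)\lesssim1+\|\mu_c\|\qquad\text{for all }c\subset(\sigma_1,\tau_1).
\end{equation}
Points $\sigma_0$ near $\tau_0$ are chosen symmetrically.

Enumerate the covered intervals whose closures lie in $(\tau_0,\tau_1)$. Given $m$, choose $\sigma_0,\sigma_1$ as above so that $(\sigma_0,\sigma_1)$ contains the first $m$ of them. By (C3) and compactness, we can add finitely many covered intervals so that the union is $(\sigma_0,\sigma_1)$. Keep the maximal ones and order them as $J_i=(l_i,u_i)$, $i\le i^*$. Both endpoint sequences increase, and $J_i'=J_i\cap J_{i+1}=(l_{i+1},u_i)$ is not empty. Define
\[
\nu_m=\sum_{i\le i^*}\mu_{J_i}-\sum_{i<i^*}\mu_{J_i'} .
\]

\emph{Step 4: a bound independent of the chain.} If $J=(l,u)$ lies to the left of $c$, then $\theta_c\theta_J=\vartheta_u$. Since $J_i$ and $J_i'$ have the same right endpoint, their terms cancel in $\theta_c\nu_m$ when $J_i$ lies to the left of $c$. Likewise, the terms of $J_i$ and $J_{i-1}'$ cancel when $J_i$ lies to the right of $c$. If $c\subset(\sigma_1,\tau_1)$, only $\vartheta_{\sigma_1}\mu_{J_{i^*}}$ remains, and (\ref{end}) gives the bound in (\ref{goal}). The case $c\subset(\tau_0,\sigma_0)$ is symmetric.

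Otherwise the intervals that meet $c$ are $J_{i_0},\dots,J_{i_1}$. The sets $J_i'$ with $i_0\le i<i_1$ also meet $c$, since three pairwise intersecting intervals have a common point. By (\ref{swap}),
\[
\theta_c\nu_m=\mathcal G\mu_c,\qquad\mathcal G=\theta_{J_{i_0}}+\sum_{i_0<i\le i_1}(\theta_{J_i}-\theta_{J_{i-1}'}),
\]
where $\mathcal G$ acts on measures. We have $\theta_{J_i}x=\theta_{J_{i-1}'}x$ unless some time of $x$ lies in $[u_{i-1},u_i)$. These intervals are disjoint, and $x$ has only $q+1$ times. So $\mathcal G$ sends the point mass at $x$ to a signed sum of at most $2q+3$ point masses, each located at some $\theta x$ with $\theta\in\Theta$. Therefore
\[
|\mathcal G\mu|\le(2q+3)\sum_{\theta\in\Theta}\theta|\mu|,\qquad\|\mathcal G\mu\|\lesssim\|\mu\|,
\]
with a constant independent of the chain and of $c$. This proves the bound in (\ref{goal}).

\emph{Step 5: convergence.} Fix $c$ and a rational $J$ with closure in $c$. For large $m$, $J\subset J_j$ for some $j\in[i_0,i_1]$. Regroup the sum as
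\[
\mathcal G=\theta_{J_j}+\sum_{j<i\le i_1}(\theta_{J_i}-\theta_{J_{i-1}'})+\sum_{i_0\le i<j}(\theta_{J_i}-\theta_{J_i'}).
\]
If all times of $x$ lie in $J\cup\{\tau_0,\tau_1\}$, each difference vanishes on the point mass at $x$, and $\mathcal G$ fixes that mass. Now $\mu_c$ is carried by points with all times in $c\cup\{\tau_0,\tau_1\}$. Hence
\[
\limsup_m\|\theta_c\nu_m-\mu_c\|\lesssim\|I(\text{some time lies in }c\setminus J)\,\mu_c\| .
\]
The right side tends to zero as $J\uparrow c$, which completes (\ref{goal}). \done

\medskip
\noindent{\bf Proof of Theorem \ref{T2}(a).} Along a smooth submodel,
\[
E_\epsilon\bigl[R_t(w-\bar w)\{I(T\le t)-F(h_\epsilon(t)+\beta_\epsilon\T Z)\}\bigr]=0 .
\]
Differentiating at zero gives $E(\psi s)=d\T b$, because $E\{R_t(w-\bar w)f_t\}=0$. For an overlap function, independence gives $E_\epsilon\psi=\{E_\epsilon(v\mid R_J=1)-\bar v\}E_\epsilon\{R_J(k-\bar k)\}=O(\epsilon^2)$, so $E(\psi s)=0$. The score of $O$ is $\Pi s$, which vanishes if $\rho=0$. Thus $(b,s)$ is admissible, and the conditions (\ref{adm}) are closed.

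For the converse we construct submodels. Let $\lambda^*$ be the indicator that all surrogate times in $W$ equal $\tau_1$, divided by its conditional mean given $W^0$. Let $\lambda^0$ be the indicator that the true time in $W$ equals $\tau_1$, divided by its conditional mean given $W^*$. By (C4), $\lambda^*\le\kappa^{-q}$ and $\lambda^0\le\kappa^{-1}$. Under $\lambda^*P$, the pair $(W^0,C)$ keeps its law and the surrogate times are constant. Bayes' formula therefore gives, for $y=y(W^0)$,
\begin{equation}\label{b1}
E(\lambda^*y\mid Y)=E(\lambda^*\mid Y)E(y\mid Y^0),\qquad E(\lambda^*y\mid W^*)=E(\lambda^*\mid W^*)E(y\mid Z).
\end{equation}
In the same way, for $y=y(W^*)$,
\begin{equation}\label{b2}
E(\lambda^0y\mid Y)=E(\lambda^0\mid Y)E(y\mid O),\qquad E(\lambda^0y\mid W^0)=E(\lambda^0\mid W^0)E(y\mid Z).
\end{equation}

Take $b$, $g$ and $\ell_\epsilon$ as above, a bounded $a(W)$ with $E(a\mid W^0)=0$, and bounded centered $k_1(Z)$ and $k_2(C)$. If $\rho=0$, require also $E(a\mid W^*)=0$ and $k_1=k_2=0$. For small $\epsilon$, give $(W,C)$ the density
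\begin{equation}\label{sub}
\{1+\epsilon a+\lambda^*(\ell_\epsilon-1)\}(1+\epsilon k_1)(1+\epsilon k_2)
\end{equation}
with respect to its true law. The first factor has conditional mean $\ell_\epsilon$ given $W^0$, so this path lies in the model. If $\rho=0$, then (\ref{b1}) shows that its conditional mean given $W^*$ is one, so the law of $O$ is exactly fixed. The path is thus a smooth submodel, with derivative $b$ and score
\[
E(a+\lambda^*\dot\ell_{b,g}\mid Y)+k_1+k_2 .
\]
These scores form a linear space $\mathcal H$.

Let $(b,s)$ be admissible. Functions of $C$ are orthogonal to the overlap functions. So Lemma \ref{LC} gives bounded $a_m$ with $E(a_m\mid Y)\to s-k_2$, where $k_2=E(s\mid C)$. Conditioning on $(Z,C)$ shows that $E(a_m\mid Z)$ converges to some $k_1(Z)$, and that $E(s\mid Z,C)=k_1+k_2$. Subtract $E(a_m\mid Z)$ from $a_m$. Then
\[
E(a_m\mid Z)=0,\qquad E(a_m\mid Y)\to s-k_1-k_2,\qquad E(a_m\mid Y^0)\to s^0 .
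\]
Put $a_m^0=E(a_m\mid W^0)$ and $a_m^*=E(a_m\mid W^*)$, and take $g_m$ from Lemma \ref{LB}. Then $E(\dot\ell_{b,g_m}-a_m^0\mid Y^0)\to0$. By (\ref{b1}), $E\{\lambda^*(\dot\ell_{b,g_m}-a_m^0)\mid Y\}\to0$.

If $\rho>0$, use $b$, $g_m$, $a=a_m-\lambda^*a_m^0$ and bounded centered approximations of $k_1,k_2$ in (\ref{sub}). The scores converge to $s$. If $\rho=0$, then $\Pi s=0$, so $k_1=k_2=0$ and $E(a_m^*\mid O)=\Pi E(a_m\mid Y)\to0$. Use $a=a_m-\lambda^*a_m^0-\lambda^0a_m^*$. By (\ref{b1}) and (\ref{b2}), it has conditional mean zero given $W^0$ and given $W^*$, and $E(\lambda^0a_m^*\mid Y)\to0$. Again the scores converge to $s$. \done

\medskip
\noindent{\bf Proof of Theorem \ref{T2}(b).} We use Theorems 3.11.2 and 3.11.5 of \citet{vw} in the following form. Let experiments be indexed by $y$ in a linear subspace of a Hilbert space, with log-likelihood ratios $\mathbb Z_n(y)-\|y\|^2/2$, where $\mathbb Z_n$ converges in finite-dimensional distributions to the isonormal process. Let $\sqrt n\{\beta_n(y)-\beta_0\}\to\langle\zeta,y\rangle$, where the coordinates of $\zeta$ lie in the closure of the subspace and have Gram matrix $V$. Then the limit law of any regular estimator has $N(0,V)$ as a convolution factor. Also, for any estimator and any nonnegative loss with closed, convex, symmetric sublevel sets, the supremum over finite sets of indices of the lower limit of the maximal risk is at least the risk of $N(0,V)$.

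Put $\Lambda^-s=s-\Pi s+\rho^{-1/2}\Pi s$, omitting the last term if $\rho=0$. For a smooth submodel at $\epsilon=n^{-1/2}$, differentiability in quadratic mean gives the log-likelihood ratio
\[
n^{-1/2}\sum_{i\le n}s(Y_i)+n^{-1/2}\sum_{i>n}(\Pi s)(O_i)-\tfrac12\|\Lambda^-s\|^2+o_p(1).
\]
When $\rho=0$ the unlabeled likelihood ratio is exactly one, so the growth of $N$ is irrelevant. By (\ref{adm}), $b=E(\phi s)=E\{(\Lambda\phi)\Lambda^-s\}$ for all $\phi\in\Phi$. Hence $b=E(\zeta\Lambda^-s)$.

For $\phi\in\Phi$ we have $\psi_j-d_j\T\phi\in\mathcal L$. So (\ref{proj}) gives $E(\psi_j\Lambda\zeta)=E(\zeta\Lambda\psi_j)=V_\rho d_j$. In other words,
\begin{equation}\label{least}
(V_\rho x,\ x\T\Lambda\zeta)\ \text{ is admissible for every }x\in\mathbb R^p .
\end{equation}
By the proof of (a), $x\T\zeta=\Lambda^-(x\T\Lambda\zeta)$ lies in the closure of $\Lambda^-\mathcal H$. The quoted theorems thus apply to the index space $\Lambda^-\mathcal H$, with $V=V_\rho$.

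The expansion (\ref{lin}) and the log-likelihood ratio are jointly asymptotically normal, with covariance $E(\zeta\Lambda^-s)=b$. By Le Cam's third lemma, $\hat\beta$ is regular. \done

\medskip
\noindent{\bf Proof of Theorem \ref{T3}.} \emph{Lower bound.} We approximate $P$ by laws that satisfy (C4). Define $P''$ by drawing from $P$ and making the following independent changes. Each surrogate is kept, moved below $\tau_0$, or moved above $\tau_1$, with probability $1/3$ each. With probability $1/2$, $T$ is redrawn from its law given $Z$. For $0<\epsilon<1$, put $P'=(1-\epsilon)P+\epsilon P''$. It lies in the model and gives $(T,Z,C)$ the same law as $P$.

Consider these as laws of $W$, and let $\theta\in\Theta$ change one coordinate. If that coordinate is a surrogate, then $\theta P''\le3P''$. If it is the true time, then $\theta P''\le2\kappa_0^{-1}P''$, where $\kappa_0>0$ is a lower bound for $F_{\tau_0}$ and $1-F_{\tau_1}$. Also $\epsilon P''\le P'\le2\cdot3^qP''$. Hence $\theta P'$ is at most a constant multiple of $P'$, which is (C4) for $P'$.

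Next we compare the two bounds, marking objects computed under $P'$ by a prime. The residual functions and slopes are unchanged. The overlap functions change only through $\bar v$. So each $\phi'\in\Phi'$ has the form $\phi+k(C)$ with $\phi\in\Phi$. For scalar $y$,
\[
E(\Lambda y)^2=\rho Ey^2+(1-\rho)\min_\chi E\{y-\chi(O)\}^2 .
\]
Since $P'\ge(1-\epsilon)P$ and $E(\Lambda\phi\mid C)=0$, it follows that
\[
E'(x\T\Lambda'\phi')^2\ge(1-\epsilon)E\{x\T\Lambda\phi+\sqrt\rho\,x\T k(C)\}^2\ge(1-\epsilon)x\T V_\rho x .
\]
Thus $V_\rho'\succeq(1-\epsilon)V_\rho$.

Fix $r$ and take $\epsilon<r/2$. Any finitely many paths (\ref{sub}) through $P'$, evaluated at $n^{-1/2}$, eventually lie in $\mathcal N_r$. By the minimax theorem quoted above, the lower limit of the maximal risk over $\mathcal N_r$ is at least $E\min\{M,(1-\epsilon)(x\T V_\rho x)\mathsf N^2\}$, with $\mathsf N$ standard normal. Let $\epsilon\to0$ and then $M\to\infty$.

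\emph{Upper bound.} Given $\epsilon>0$, fix a pair $(\phi,\chi)$ that uses only indices with $\pi_j>0$ and satisfies
\[
\|x\T\Lambda\phi\|^2+\|x\T(\chi-\Pi\phi)\|^2\le x\T V_\rho x+\epsilon .
\]
Let $A$ be its coefficient matrix. The finitely many sizes, slopes and covariances involved converge to their values under $P$, uniformly over $Q\in\mathcal N_r$ as $r\to0$. So for small $r$ and large $n$, the smallest eigenvalue of $D_Q\T D_Q$ is uniformly bounded away from zero. Applying (\ref{gm}) under $Q$ to $(AD_Q)^{-1}A$ gives $x\T V_{n,Q}x\le x\T V_\rho x+2\epsilon$.

The proof of Lemma \ref{LA} used only Chebyshev's inequality, a bound on $E|Z|^2$ and the rate of $\tilde\beta$. Hence (\ref{oracle}) holds along any sequence $Q_n\in\mathcal N_r$. Its leading term satisfies $nE_Q(x\T A_{n,Q}S_Q)^2\le x\T V_{n,Q}x$, and $y\mapsto\min(M,y^2)$ is bounded and Lipschitz. Therefore $\mathcal R_x(\hat\beta)\le x\T V_\rho x+2\epsilon$. \done

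\medskip
\noindent{\bf An initial estimator.} Fix $t\in(\tau_0,\tau_1)$ and put $\tilde Z=(1,Z\T)\T$. Let $\hat a$ minimize $\Pn R_t\{I(T\le t)-F(a\T\tilde Z)\}^2$ over a compact convex set with $(h(t),\beta_0\T)\T$ in its interior. Let $a_Q$ and $\Delta_{t,Q}$ be the true value and the residual under $Q\in\mathcal N_r$, with $r$ small. The density $f$ is bounded below on compact sets. Comparing the criterion at $\hat a$ and at $a_Q$ therefore gives, with probability tending to one uniformly in $Q$,
\[
|\hat a-a_Q|^2\lesssim\Pn R_t\{F(\hat a\T\tilde Z)-F(a_Q\T\tilde Z)\}^2
\le2|\hat a-a_Q|\sup_a\bigl|\Pn R_t\Delta_{t,Q}f(a\T\tilde Z)\tilde Z\bigr| .
\]
The functions in the supremum are centered, bounded and Lipschitz in the finite-dimensional parameter $a$. So the supremum is $O_p(n^{-1/2})$ uniformly in $Q$, and the last $p$ entries of $\hat a$ may serve as $\tilde\beta$.

\medskip
\noindent{\bf Proof of Corollary \ref{K1}.} Regularity in the supervised model gives $E(\xi\mid Z,C)=0$ and $E(\xi\dot\ell_{b,g})=b$. The derivation of (\ref{least}) did not use (C4). Applying Lemma \ref{LB} to that pair gives $E\{\xi(x\T\Lambda\zeta)\}=V_\rho x$ for all $x$, that is, $E\{(\Lambda\xi)\zeta\T\}=V_\rho$. Since $E(\Lambda\xi)^{\otimes2}=V_{\rm aug}$, we get $E(\Lambda\xi-\zeta)^{\otimes2}=V_{\rm aug}-V_\rho$. For the second inequality, $\cov(\xi,\eta)=\cov(\Pi\xi,\eta)$, and the linear projection of $\Pi\xi$ on $\eta$ has covariance at most $\cov(\Pi\xi)$. \done

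\medskip
\noindent{\bf Proof of Corollary \ref{K2}.} The nonsingularity assumption makes $\Phi$ nonempty, by the argument that opens Appendix A. Once the overlap functions are deleted, Lemma \ref{LA}, the proof of Theorem \ref{T1}, Lemma \ref{LB}, (\ref{least}) and the proof of Corollary \ref{K1} use independence only through the identity $P(T\le t\mid Z,C)=F_t$. This identity still holds, so those proofs apply unchanged. \done

\end{document}
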